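# The Global Markov Order: Exponentially Long Chains and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov order says which distributions can be obtained from a given one by continuous-time Markov processes with a given equilibrium. Gorban, Gorban and Judge described it locally and left its global structure open. We prove that some comparable distributions on $n$ states can be connected, to exponentially high accuracy, only by exponentially many successive time-homogeneous Markov processes. We also prove that deciding the order is PSPACE-hard when the equilibrium is part of the input, and PSPACE-complete when a tolerance given in binary is allowed. Hence, unless NP = PSPACE, no family of entropies with short labels and efficiently checkable inequalities characterizes the order. The constructions use non-uniform equilibria, some of whose probabilities are exponentially small.

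## 1. Introduction

### 1.1. A Little History: From Entropies to an Order

Entropy tells us in which direction a system can move. It is harder to say where the system can arrive.

In 1963, Csiszár [1] and Morimoto [2] introduced the divergences $\sum_i p_i^*h(p_i/p_i^*)$ with convex $h$. They do not increase in any Markov process with equilibrium $P^*$. In discrete time they are the only obstructions to a transition, and it suffices to compare two Lorenz curves [3].

Continuous time is different. The study of attainable regions began with Horn in 1964 [4]. Gorban [5] and Zylka [6] found that, for Markov kinetics, these regions need not be convex.

In 2010, Gorban, Gorban and Judge [7] proposed to study attainability itself, in place of any chosen entropy. Write $P\succ^0_{P^*}Q$ if a time-homogeneous Markov process with equilibrium $P^*$ takes $P$ to $Q$. The *Markov order* $\succ_{P^*}$ is the closed transitive closure of this relation. They determined its local cones and showed that two-state reversible processes generate them (see also [8]). They left open the structure and full description of the global order.

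In 2022, Lostaglio and Korzekwa [9] gave a finite test for this relation, which they call continuous thermomajorization. The test searches through sequences of up to $n!$ orderings of the $n$ states. Are long sequences really needed, or is there a short description still to be found?

### 1.2. Key Points

For general positive equilibria we obtain the following answers.

1. The transitive closure can need $2^{\Omega(n)}$ steps of $\succ^0_{P^*}$, even if every step may use an arbitrary, possibly irreversible, generator and an exponentially small error is allowed (Theorem 1).
2. Deciding $P\succ_{P^*}Q$ for three explicitly listed rational vectors is PSPACE-hard. With a tolerance given in binary, it is PSPACE-complete (Theorem 2).
3. Unless NP = PSPACE, neither attainability nor unattainability always has a short certificate. In particular, there is no efficiently checkable complete family of entropies (Corollary 1).

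The proofs treat states as bodies that exchange heat. Heavy bodies form a ladder of temperatures, and light bodies travel along it. Each passage over a rung dissipates something, and two bodies that meet while moving in opposite directions save part of the loss. The target distribution sets a budget for every rung. Tight budgets force lighter bodies to move against heavier ones, and their motion drives still lighter bodies. This gives first a clock and then a memory.

### 1.3. Structure of the Paper

Section 2 recalls the finite test. Section 3 translates budgets into a target distribution, and Section 4 shows how budgets force motion. The two theorems are proved in Sections 5 and 6. Section 7 compares them with earlier work. One approximation lemma is proved in the Appendix.

## 2. The Markov Order as Heat Exchange

### 2.1. Crossings and Schedules

Put $w_i=p_i^*>0$ and $x_i=p_i/p_i^*$. The Kolmogorov equation and the equilibrium condition read

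$$w_i\dot x_i=\sum_{j\ne i}q_{ij}w_j(x_j-x_i),\qquad \sum_{j\ne i}q_{ij}w_j=\sum_{j\ne i}q_{ji}w_i. \tag{1}$$

We call state $i$ a *body* with weight $w_i$, temperature $x_i$ and heat $w_ix_i$. The order, now written $x\succ y$, is unchanged by a common rescaling of the weights or an increasing affine change of the temperature scale. We therefore ignore normalization.

An *arrangement* $\sigma$ lists the bodies from top to bottom. It *sorts* $x$ if temperatures do not increase down the list. The *partial heats* are the heats $h(I)$ of the initial segments $I$ of $\sigma$. Plotting them against the weights of the segments gives the concave Lorenz curve of $x$. Write $x\ge_\sigma y$ if $\sigma$ sorts both vectors, their total heats agree, and every partial heat of $x$ is at least that of $y$.

A *crossing* gives two neighbours their weighted mean temperature and exchanges their places. The result is again sorted. If $j$ moves above $i$, and $I$ is the set of bodies above both, the only new partial heat is

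$$h(I\cup\{j\})=\frac{w_i\,h(I)+w_j\,h(I\cup\{i,j\})}{w_i+w_j}. \tag{2}$$

Thus a crossing does not raise the Lorenz curve. The same crossing applied to two vectors preserves the inequalities between their partial heats.

A *schedule* from $x$ consists of an arrangement sorting $x$ and a finite sequence of crossings. It *covers* $y$ if its final vector $x'$ and arrangement $\sigma$ satisfy $x'\ge_\sigma y$.

The next lemma is the criterion of [9]. Its last step goes back to [10]. We include a proof in our notation.

**Lemma 1.** *We have $x\succ y$ if and only if some schedule from $x$ covers $y$. A covering schedule can be shortened to have fewer than $n!$ crossings.*

*Proof.* If an arrangement recurs, the earlier vector dominates the later one. By (2), we can delete the crossings between them. So finitely many schedules suffice, and covering is a closed relation.

It is also transitive. Two arrangements sorting the same vector are connected by at most $n^2$ crossings of equal temperatures, and (2) then allows concatenation.

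A solution of (1) is analytic. A bounded time interval therefore splits into finitely many pieces, on each of which one arrangement sorts the solution. On such a piece,

$$\dot h(I)=\sum_{i\in I,\ j\notin I}(q_{ij}w_jx_j-q_{ji}w_ix_i)\le0,$$

because the equilibrium fluxes into and out of $I$ agree. Hence covering contains $\succ^0$, and so it contains $\succ$.

Conversely, a crossing is a limit of two-state relaxations. It remains to show that $x'\ge_\sigma y$ implies $x'\succ y$. By closedness, we may mix both vectors with a small amount of one strictly sorted vector, and so assume that both are strictly sorted. Their difference consists of nonnegative heat transfers from each body to the next one down. Perform these transfers in many small rounds. The temperatures remain strictly sorted, so every transfer is a two-state relaxation. ∎

**Remark 1.** Suppose the final arrangement sorts $y$ and the total heats agree, but the partial heats fall short of those of $y$ by at most $\varepsilon$. Taking the minimum of the two sequences of partial heats gives a covered vector $y'$ with $w_i|y_i'-y_i|\le\varepsilon$ for all $i$.

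### 2.2. One Markov Process Is Worth Few Crossings

**Lemma 2.** *Let $n\ge3$, let the weights lie in $[w,1]$, and let $x\in[0,n]^n$. Suppose $S$ steps of $\succ^0$ lead from $x$ to $y$, and let $0<\varepsilon<1$. Then a schedule from $x$ with at most $S\cdot\mathrm{poly}(n,\log(S/(\varepsilon w)))$ crossings covers some $y'$ with $\|y'-y\|_\infty\le\varepsilon$.*

The proof is in the Appendix.

## 3. A Heat Exchanger

### 3.1. Reservoirs, Carriers and Budgets

Take *reservoirs* $0,\dots,m$ of weight 1, with reservoir $z$ initially at temperature $z$. Take also *carriers* $t=1,\dots,W$ with weights $w_t$, where

$$n=m+1+W,\qquad N=2^{n^2},\qquad \eta=N^{-4},\qquad w_t=\eta^{W+t}.$$

Throughout, $n$ is sufficiently large. The initial and target temperatures $x_t,y_t$ of each carrier are integers in $[1,m-1]$. The interval $[z-1,z]$ is called *zone* $z$.

We first use an idealized dynamics. A *contact* involves two bodies, at least one of them a carrier, whose temperatures lie in a common zone. Two carriers take their weighted mean temperature. A carrier in contact with reservoir $z$ takes temperature $z$, and the reservoir does not change. A *protocol* is a sequence of at most $N$ contacts that takes the temperature $T_t$ of every carrier from $x_t$ to $y_t$.

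Let $E_z^+$ be the heat that carriers draw from reservoir $z$, and $E_z^-$ the heat that they give to reservoir $z-1$. The *cost* of zone $z$ is $C_z=E_z^++E_z^-$. Put $\chi_z(T)=\min\{1,\max\{0,T-z+1\}\}$. Inspecting single contacts shows that, over any part of a protocol,

$$E_z^+-E_z^-=\text{the increase of }\sum_t w_t\chi_z(T_t). \tag{3}$$

Over the whole protocol this equals $\kappa_z=\sum_tw_t(\chi_z(y_t)-\chi_z(x_t))$.

Given *budgets* $0\le\beta_z\le Nw_1$, complete the target vector $y$ by assigning to reservoir $z$ the temperature

$$z-\tfrac12(\beta_z+\kappa_z)+\tfrac12(\beta_{z+1}-\kappa_{z+1}).$$

Terms with index $0$ or $m+1$ are zero. The vectors $x$ and $y$ have the same total heat. Call a protocol *admissible* if $C_z\le\beta_z+w_W/10$ for all $z$.

**Lemma 3.**

*(a) If some protocol has $C_z\le\beta_z-w_W/10$ for all $z$, then $x\succ y$.*

*(b) If a schedule with $K\le n!$ crossings covers $y'$, and $\|y'-y\|_\infty\le\eta w_W$, then there is an admissible protocol with at most $K+2W$ contacts.*

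*Proof.* Replace the contacts of a protocol by true equalizations. Each reservoir drifts by at most $\rho=Nmw_1$. By induction, the true and ideal temperatures of every carrier differ by at most $\rho$. All accumulated errors in heat are therefore $O(N\rho w_1)=o(w_W)$, since $w_1^2=\eta^2w_W$. By (3), the true final heat of reservoirs $z,\dots,m$ exceeds their heat in $y$ by

$$\tfrac12(\beta_z-C_z)+o(w_W). \tag{4}$$

(a) After the true equalizations, correct each carrier to $y_t$ by a partial contact with reservoir $0$ or $m$. This preserves (4), and the excess is positive and tiny. For every $z$, pass it from reservoir $z$ to the colder reservoir $z-1$. The result is $y$.

(b) The schedule never crosses two reservoirs. The first such crossing would lower the Lyapunov function $\sum_iw_ix_i^2$ by more than $1/4$, whereas its values at $x$ and $y'$ differ by $o(1)$. Carriers between reservoirs $z-1$ and $z$ in the arrangement have ideal temperatures in zone $z$, and those beyond an extreme reservoir have its temperature. So the crossings are legitimate ideal contacts.

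In the final arrangement, reservoir $z$ and the carriers with $y_t=z$ form a block. Append at most $2W$ crossings that move each reservoir to the top of its block and then to the bottom. Every carrier now has ideal temperature $y_t$, so we have a protocol.

Apply the appended crossings also to $y'$. This preserves dominance and the heat of each block. Comparing the partial heats of blocks $z,\dots,m$ and using (4) gives $C_z\le\beta_z+o(w_W)$. ∎

### 3.2. Levels

In a contact of two carriers, the new temperature is within $\eta$ of the old temperature of the heavier one. All temperatures in a protocol are therefore within $N\eta$ of integers. The nearest integer is the carrier's *level*. Words such as "above" and "below" will now refer to levels.

A contact changes at most one level, and changes it by one. Such a step is either *plain*, made by contact with a reservoir, or *assisted* by a heavier carrier that is already at the destination level. A plain step of carrier $t$ exchanges heat at least $(1-N\eta)w_t$ with the reservoir.

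## 4. Signals

In Sections 4.1–4.3 we fix an admissible protocol and a positive integer $\Delta$. A *run* of a word in the letters $U,D$ is a maximal block of equal letters. We give arguments for upward runs. Downward runs are symmetric.

### 4.1. Bridges

A *bridge* is an integer interval $B=[a,b]$ with a *rank* $s$ and a *base cost* $\Gamma$. We require $\beta_z\le\Gamma+w_s/2$ in all its zones. Carriers $1,\dots,s$ are *heavy* for this bridge.

**Definition 1.** The bridge *carries* a word $\omega$ if the protocol can be cut into consecutive *periods*, one for each run of $\omega$, with the following properties.

1. At the ends of every period, all heavy carriers are outside $B$. Over the period of $U^\ell$, exactly $\ell$ of them change sides, all from below to above. Over the period of $D^\ell$, the directions are reversed. These carriers are the *movers* of the period.
2. At most $\Delta$ heavy carriers visit $B$ in any period.
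3. The weights of the movers, summed over all periods, add up to $\Gamma$.

The *waste* in zone $z$ consists of $E_z^-$ during upward periods and $E_z^+$ during downward periods. A plain step against the direction of the current run is *wasteful*. Let $d_{t,z}$ be the decrease of $\chi_z(T_t)$ over an upward period, or its increase over a downward one. By (3), every zone of $B$ satisfies

$$C_z=\Gamma-\sum_{t>s}w_t\sum_{\rm periods}d_{t,z}+2\,(\text{waste in }z). \tag{5}$$

**Lemma 4.** *Within one period, no heavy carrier retreats by $\Delta$ levels inside $B$ against the direction of the run. In particular, a heavy carrier that visits $[a+\Delta,b-\Delta]$ is a mover.*

*Proof.* The middle term of (5) is $O(N\eta w_s)$. A wasteful step of a heavy carrier in $B$ would thus give $C_z\ge\Gamma+(2-o(1))w_s$, contrary to admissibility.

Suppose a heavy carrier goes from level $v$ to level $v-\Delta$ in an upward period. Start at the moment when it is at $v$, with a set $F$ containing only this carrier. For $j=1,\dots,\Delta$, wait until a member of $F$ first reaches $v-j$. This must happen, because the original carrier has not yet completed its retreat. The step is assisted by a heavy carrier at level $v-j$, which cannot belong to $F$. Add it to $F$.

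We obtain $\Delta+1$ heavy visitors to $B$, contrary to Definition 1. ∎

### 4.2. Followers

Let $L\ge2$. An *$L$-word* has runs of lengths 1 and $L$ only, called *short* and *long*, and its successive long runs have opposite directions. We regard words as walks, with $U=+1$ and $D=-1$. The heights of an $L$-word are normalized to lie in $[0,L]$.

A *follower* on $B$ is a carrier $t>s$ to which certain zones of $B$, its *gates*, are assigned. They are numbered from the top, starting with 0. The first and last gates are *guards*. We use two kinds of follower.

- A *rigid* follower has gates $0,\dots,L+1$. The word $\omega$ may be any walk in $[0,L]$.
- A *binary* follower has gates $0,\dots,L+2$, where $L\ge16$ and $\omega$ is an $L$-word. Gate 4, gate $L-2$, or both are declared *loose*.

All other gates are *ordinary*. Gates are at distance at least $2\Delta$ from each other and from the ends of $B$.

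If $\omega$ begins with $U$, then $x_t$ is the upper end of a non-guard gate. If it ends with $U$, then $y_t$ is the lower end of such a gate. For $D$ the ends are reversed. The *position* of $t$ is the number of non-guard gates above it.

Put $\lambda_j=2$ for ordinary gates and $\lambda_j=1$ for loose gates. Each gate has an integer *quota* $\mu_j$, with $|\mu_j|\le N$, and the budget

$$\Gamma-(\mu_j-\tfrac12)w_t. \tag{6}$$

The guards have quota zero. We require

$$\sum_j\lambda_j\mu_j=2|\omega|-fR, \tag{7}$$

where $f$ is the number of loose gates and $R$ the number of long runs. For a rigid follower the last term is absent.

A gate is *clean* in a period if $t$ makes no wasteful step across it. Let $d\in\{-1,0,1\}$ be the net number of passages of $t$ through the gate against the direction of the run. The gate is *crossed* if $d=1$. Its *score* in the period is $d$ if it is clean, and $d-2$ otherwise.

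**Lemma 5.** *Suppose no carrier $u$ with $s<u<t$ ever visits an endpoint of a gate of $t$. Then:*

*(a) The total score of each gate equals its quota.*

*(b) In a run of length $\ell$, the follower crosses exactly $\ell$ clean gates, and any other crossed gate is loose. It crosses every loose gate in a long run and none in a short run.*

*(c) The follower never passes a guard.*

*Proof.* At a gate of $t$, the carriers $u$ with $s<u<t$ contribute nothing to the middle term of (5). Lighter carriers and rounding contribute $O(N^2\eta w_t)=o(w_t)$. Hence

$$C_z\ge\Gamma-(\text{total score}+o(1))\,w_t.$$

By admissibility, (6) and integrality, the total score is at least the quota.

A step against the run through a clean gate is assisted. By the hypothesis and Lemma 4, its helper is a mover. Lemma 4 and the spacing of gates also give:

> (H) If $t$ passes several clean gates successively against the run within one period, their helpers are distinct movers.

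So the number $c$ of clean crossed gates in a period is at most $\ell$. If $f'$ loose gates are crossed, then

$$\sum_j\lambda_j\,(\text{score of gate }j)\le2c-f',$$

and equality requires every ordinary gate to have a nonnegative score.

The crossed gates are consecutive. If a long run misses a loose gate, then $c\le L-2$, and the sum is at most $2L-4<2L-f$. Thus, for a binary follower, a long run contributes at most $2L-f$ and a short run at most 2. For a rigid follower, a run contributes at most $2\ell$.

By (7), all these bounds are attained and all quotas are met exactly. This proves (a) and (b).

The guards have nonnegative scores with total zero. So they are always clean, and $t$ is between them at the ends of every period. An excursion beyond a guard would make $t$ pass $\ell+1$ clean gates successively against the run, contrary to (H). ∎

In particular, a rigid follower that starts at the initial height of $\omega$ has position equal to the height after every run. The total score of its gate $j$ is then the *edge count* of $\omega$ at $j$: the number of steps between heights $j-1$ and $j$.

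### 4.3. From One Bridge to the Next

Suppose carriers $s+1,\dots,s'$ are followers on $B$ and satisfy the hypothesis of Lemma 5. Let $B'=[a',b']\subset B$ be at distance at least $2\Delta$ from their gates and from the ends of $B$. Assume

$$\Delta\ge2\,(\text{longest run of }\omega)+s'-s. \tag{8}$$

For a run $U^\ell$, let $k_t$ be the number of clean crossed gates of $t$ above $B'$. For $D^\ell$, count those below $B'$. Form $\omega'$ by inserting, for each $t$ with $0<k_t<\ell$, one opposite letter after the $k_t$th letter of the run. Let $\Gamma'$ be $\Gamma$ plus $w_t$ for each such insertion.

**Lemma 6.** *The three conditions of Definition 1 hold for $B'$, the word $\omega'$, rank $s'$ and base cost $\Gamma'$.*

*Proof.* Consider an upward period of length $\ell$. Only its movers and the followers can visit $B'$, among carriers $1,\dots,s'$. Define two families of times:

- $\theta_k$, for $1\le k\le\ell$, is the first time by which $k$ movers have reached $b'+\Delta$.
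- $\theta'_k$, for $0\le k<\ell$, is the first time by which $k+1$ movers have reached $a'-\Delta$.

Clearly $\theta'_{k-1}<\theta_k$. By Lemma 4, a mover that has reached $b'+\Delta$ stays above $B'$ for the rest of the period. One that has reached $a'-\Delta$ can no longer assist at a gate below $B'$.

If $k_t>0$, then $t$ stays above $B'$ through time $\theta_{k_t}$. Indeed, by (H), passing its upper $k_t$ clean gates requires $k_t$ movers that have already reached $b'+\Delta$.

If $k_t<\ell$, then $t$ is below $B'$ from time $\theta'_{k_t}$ to the end of the period. Otherwise it would still need $\ell-k_t$ helpers at its lower gates, and at most $\ell-k_t-1$ are available.

For each value $k=k_t$ with $0<k<\ell$, it follows that $\theta_k<\theta'_k$. Cut the protocol at these two times. Between them, exactly $k$ movers are above $B'$ and the others are below it. At $\theta_k$, the followers $u$ with $k_u\ge k$ are above $B'$ and the others are below. At $\theta'_k$, exactly those with $k_u>k$ are above and the others are below. Cut also at $\theta_\ell$, when all movers are above and a follower is above precisely if $k_u=\ell$.

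These cuts produce the stated insertions. We must still check that no follower changes sides between the last cut of one period and the first cut of the next. At these cuts it is, respectively, on the side of its last and its first clean crossed gate. These are the same gate, because the direction reverses and, by Lemma 5(b), the extreme crossed gates are ordinary.

The choice of $x_t,y_t$ gives the same conclusion at the beginning and end. Move the final cut to the end of the protocol. Each new period lies within two consecutive old ones, so (8) bounds the number of visitors. The base cost is $\Gamma'$ by construction. ∎

### 4.4. Assembling an Exchanger

Carriers 1 and 2 go from temperature 1 to $m-1$. The bridge $B_0=[2,m-2]$, of rank 2 and base cost $w_1+w_2$, then carries $UU$.

A *generation* on a bridge of rank $s$ consists of followers $s+1,\dots,s'$, nested so that all gates of each lie between two consecutive gates of the next. It gives smaller bridges of rank $s'$ as in Lemma 6. We iterate this construction. At the very end we may put one rigid follower on each of several disjoint bridges of the same rank.

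Lemma 5(c), applied in order of decreasing weight, supplies the hypothesis of Lemma 5 for every follower. The required spacing uses $O(\Delta)$ zones per gate or bridge. In our constructions all base costs are known in advance, and all words have length $2^{O(n)}$.

Gates receive the budgets (6). Any other zone receives $\Gamma+w_s/2$ for the smallest bridge containing it. Zones outside $B_0$ receive $3w_1$. The budget requirement for every bridge holds, since lighter carriers alter base costs and budgets by only $O(N\eta w_s)$.

For the converse direction, define a *motion* of a follower to be a choice of its crossed gates and clean crossed gates in every run, obeying Lemma 5(b) and leading from $x_t$ to $y_t$. A clean crossing scores $1$ and any other crossing scores $-1$.

**Lemma 7.** *Suppose all followers have motions that meet their quotas, with the words and base costs on successive bridges given by Lemma 6. Then $x\succ y$.*

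*Proof.* Let carriers 1 and 2 ascend, one after the other, by plain steps. Inductively, suppose the heavy carriers traverse a bridge one at a time, in the order of its word.

Between consecutive traversals, move its followers one at a time, by plain steps, to the entrances of their next clean gates. When the mover comes to such a gate, the follower is waiting at the opposite end. Put them in contact, and then let each touch the reservoir at its destination. The traversals of each smaller bridge now occur one at a time, in the order given by Lemma 6. The whole construction uses fewer than $N$ contacts.

A plain crossing costs the carrier's weight. The joint crossing of a mover $u$ and a follower $t$ costs

$$\frac{w_u^2+w_t^2}{w_u+w_t}=w_u-w_t+O(\eta w_t).$$

Hence a gate of $t$ costs $\Gamma-\mu_jw_t+o(w_t)$, and any other zone in a bridge costs $\Gamma+o(w_s)$. A zone outside $B_0$ costs at most $w_1+w_2$. Apply Lemma 3(a). ∎

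## 5. Exponentially Long Chains

### 5.1. The Clock

Let a bridge carry a known $L$-word, with $L$ even. A generation of *type* $(L,M)$ consists of $M$ rigid followers. Their quotas are the edge counts of the word, and their initial and final positions are its initial and final heights. Put the new bridge between gates $L/2$ and $L/2+1$ of each follower.

By Lemma 6, short runs are unchanged and long runs are replaced as follows:

$$U^L\mapsto U^{L/2}D^MU^{L/2},\qquad D^L\mapsto D^{L/2}U^MD^{L/2}.$$

Type $(2,M)$ turns a 2-word into an $M$-word with the same number of long runs. Type $(4,2)$ turns a 4-word into a 2-word with three times as many long runs.

Starting with $UU$, apply the pair of types $(2,4),(4,2)$ a total of $g$ times. In every admissible protocol, the last bridge carries a word with $3^g$ long runs.

### 5.2. The Length of the Transitive Closure

**Theorem 1.** *There is $c>1$ such that, for every sufficiently large $n$, there are positive rational distributions $P^*,P,Q$ on $n$ states and a number $\delta=2^{-O(n^3)}$ with the following properties. Each entry has $O(n^3)$ bits, $P\succ_{P^*}Q$, and every chain*

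$$P=P_0\succ^0_{P^*}P_1\succ^0_{P^*}\cdots\succ^0_{P^*}P_S,\qquad \|P_S-Q\|_\infty\le\delta,$$

*has $S\ge c^n$.*

*Proof.* For the clock, $\Delta=10$ satisfies (8). It uses $6g+2$ carriers and $O(g)$ reservoirs. Adding reservoirs if necessary, we obtain exactly $n$ bodies with $g=\Omega(n)$. Lemma 7 gives $x\succ y$.

Suppose $S$ steps of $\succ^0$ end within $\eta w_W/2$ of $y$. Lemmas 2, 1 and 3(b) give an admissible protocol with at most $S\cdot\mathrm{poly}(n,\log S)$ contacts. Every admissible protocol has at least $3^g$ contacts. Therefore $S\ge c^n$ for an absolute constant $c>1$.

Finally, add 1 to all temperatures and normalize. The bounds on the bit lengths and on $\delta$ follow from $w_W=2^{-8n^2W}$. ∎

## 6. A "No Simple Test" Theorem

**Theorem 2.** *Let the input consist of positive rational distributions $P^*,P,Q$, written in binary.*

*(a) Deciding $P\succ_{P^*}Q$ is PSPACE-hard and belongs to NEXP.*

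*(b) Let a rational $\delta>0$ also be given in binary. The promise problem of distinguishing $P\succ_{P^*}Q$ from the case in which no $Q'$ with $P\succ_{P^*}Q'$ satisfies $\|Q'-Q\|_\infty\le\delta$ is PSPACE-complete.*

*Both hardness statements hold under polynomial-time many-one reductions.*

We use the clock with $g\ge3$ odd, followed by one generation of type $(2,L)$. The resulting $L$-word $\Omega$ has $R=3^g$ long runs, and the odd-numbered ones go upward.

Each generation of type $(2,M)$ adds two short runs between successive long runs and one at each end. So $\Omega$ has $g+1$ short runs at each end. Between long runs $r$ and $r+1$ it has $2(1+\nu(r))$ short runs, where $\nu(r)$ is the exponent of 3 in $r$. We call this place *turn* $r$, and call the two ends turns $0$ and $R$.

### 6.1. Memory

Consider a binary follower $t$ on the bridge carrying $\Omega$. In long run $r$, exactly one of its gates $1,\dots,L+1$ is not a clean crossed gate. By Lemma 5(b), it is gate 1, gate $L+1$, or a loose gate. Define

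$$o_t(r)=\begin{cases}0&\text{if it is gate 1 or gate 4},\\1&\text{if it is gate }L-2\text{ or gate }L+1.\end{cases}$$

Suppose a smaller bridge lies between gates $j$ and $j+1$, where $8\le j\le L-8$. In either direction of travel, $t$ inserts its letter at the following height of $\Omega$:

$$j-1+o_t(r). \tag{9}$$

If only gate $L-2$ is loose, the position of $t$ at the height-0 end of a long run is $1-o_t(r)$. The short runs in a turn cancel in pairs. Hence $o_t(r)=o_t(r+1)$ for even $r$, and $x_t$ prescribes $o_t(1)$. We call this *even memory*.

If only gate 4 is loose, the same argument gives $o_t(r)=o_t(r+1)$ for odd $r$. This is *odd memory*. If both gates are loose, there is no memory.

Conversely, every bit sequence respecting the memory rule gives a motion, with suitable $x_t,y_t$. At an end of the long runs that has a loose gate, use the extreme position $0$ or $L+1$.

### 6.2. A Hard Problem with Known Frequencies

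The reduction must calculate the quotas without knowing the solution. We arrange this by a cyclic symmetry.

Let a circuit describe a reflexive symmetric relation $\sim$ on $\{0,1\}^d$. Deciding whether $0^d$ is connected to a given string $e$ is PSPACE-hard (cf. [11]). Indeed, take the undirected configuration graph of a deterministic polynomial-space machine with a unique accepting halting configuration. Its component consists exactly of the configurations that lead to acceptance.

For a string $u=(u_0,\dots,u_d)$, let its *pattern* $\bar u\in\{0,1\}^d$ record which entries differ from $u_0$. Call a pair of Boolean strings $(u,u')$ *allowed* if

$$\bar u\sim\bar u'\quad\text{and}\quad(u_0=u'_0\ \text{ or }\ \bar u=\bar u'=e).$$

The standard reduction of satisfiability to 3-colouring [12] gives a graph $G$ with terminal vertices $u_i,u'_i$. Up to renaming the colours $0,1,2$, its proper colourings induce exactly the allowed pairs. We can compute a proper colouring $\gamma^0$ in which all terminals have colour 0. By adding a new common neighbour for each edge, we may assume that every edge lies in a triangle.

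Call proper colourings $\gamma_1,\dots,\gamma_R$ *linked* if $\gamma_1$ is zero on $u$, and $\gamma_r,\gamma_{r+1}$ agree on $u$ for even $r$ and on $u'$ for odd $r$. Put $v_0=0^{d+1}$. Let $v_r$ be the restriction of $\gamma_r$ to $u$ for even $r$ and to $u'$ for odd $r$. The two terminal strings of $\gamma_r$ are then $v_{r-1}$ and $v_r$.

Patterns do not depend on the names of colours. Consequently:

> If the colour of $u_0$ is not constant in a linked sequence, then $0^d$ is connected to $e$.

Conversely, suppose they are connected. Choose $g=O(d)$ so that $R_0=R/9\ge2^{d+1}$. Move from pattern $0^d$ to $e$ with first bit 0, complement the whole string, and return to pattern $0^d$ with first bit 1. Pad this walk so that $v_r=1^{d+1}$ for $R_0\le r\le2R_0$. Choose corresponding colourings $\gamma_1,\dots,\gamma_{2R_0}$, and put

$$\gamma_{r+2R_0}=\gamma_r+1,\qquad \gamma_{r+4R_0}=\gamma_r+2\pmod3\qquad(1\le r\le2R_0).$$

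Set $\gamma_r=\gamma^0$ for $r>6R_0$. We call the resulting linked sequence *balanced*.

Introduce a Boolean variable $\xi=(v,c)$ meaning "vertex $v$ has colour $c$". In every balanced sequence, it is true exactly

$$n_\xi=2R_0+3R_0\,\mathbf 1[\gamma^0(v)=c] \tag{10}$$

times. Notice that $0<n_\xi<R$.

For a terminal variable, we also need the number of short runs, in turns of the parity at which it is preserved, during which it is true. The string $v_r$ is known when $R_0$ divides $r$ or $r\ge6R_0$. The other turns split into triples $r,r+2R_0,r+4R_0$. Within a triple, the parity and $\nu$ are constant, and the variable is true exactly once. So this number is also the same for all balanced sequences. It is computable in polynomial time by counting multiples of powers of 3.

Finally, proper colourings are described by *clauses* requiring exactly one of three variables to be true. Use one clause for the three colours of each vertex, and one for each colour on each triangle.

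### 6.3. Testing the Clauses

We put one generation of binary followers on the bridge carrying $\Omega$.

- Each variable has a *main* follower. It has even memory if its vertex is in $u$, odd memory if its vertex is in $u'$, and no memory otherwise.
- Each clause has three *copies*, one for each of its variables. They have no memory and are heavier than all main followers.

Give distinct *slots* $8,16,\dots,L-8$ to the variables and clauses. This defines $L$. A main follower has the slot of its variable, and a copy has the slot of its clause. For a follower with slot $j$, place all gates of the heavier binary followers between its gates $j$ and $j+1$.

Choose initial temperatures, target temperatures and quotas as for a balanced sequence. Section 6.2 gives everything needed to compute them: the scores of a long run depend only on the bit, and those of a short run only on the parity of its turn and the bit remembered there. Use the same formulas whether or not a balanced sequence exists. Condition (7) holds in either case, because every long run contributes $2L-f$ and every short run contributes 2.

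Now place *test bridges*.

- The central bridge lies between gates $j,j+1$ of the heaviest binary follower, where $j$ is its slot. Every binary follower crosses it at its own slot.
- For each copy $t$ of a variable with slot $j$, one bridge lies between gates $j,j+1$ of $t$. The copy crosses it at slot $j$. All lighter binary followers cross it at their own slots, and the heavier ones do not cross it.

Here "at slot $j$" refers to formula (9). Each follower crossing a test bridge does so once in every long run. Thus the base cost and the length of the word on that bridge do not depend on the bits.

On a given test bridge, the followers crossing at the same slot form a *group*. A group is a subset of one clause, a single main follower, or a copy together with its main follower. Its *histogram* records how many long runs give each value of $\sum_{t\in\text{group}}o_t(r)$.

**Lemma 8.** *The word on a test bridge, started at height 0, stays in $[0,L]$. Its edge counts determine the histograms of all groups. Conversely, the histograms determine the edge counts in polynomial time.*

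*Proof.* The new height equals the height $h$ of $\Omega$ minus the number of crossing followers currently below the bridge. This number is at most $3\lfloor(h+1)/8\rfloor\le h$, which proves the first assertion.

Short runs make fixed contributions to the edge counts. In a long run, the original letter on edge $k$ moves to edge $k-c_k$, where $c_k$ counts the insertions at heights at most $k-1$. The endpoints of the run are fixed. Therefore the count on a new edge is twice the number of original letters on it, minus a fixed number.

By (9), $c_k$ depends on the bits only when $k$ is the slot $j$ of a group $A$. If $c$ followers cross at smaller slots, then

$$j-c_j=j-c-|A|+\sum_{t\in A}o_t(r).$$

Slots differ by at least 8 and groups have at most 3 members. So the possible values for different groups are disjoint. After subtracting fixed contributions, the edge counts list twice the entries of all the histograms. ∎

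Prescribe the histograms of a balanced sequence. A copy together with its main follower has sum 2 in $n_\xi$ runs and sum 0 otherwise. Any other group has sum 1 in $\sum_\xi n_\xi$ runs, summed over its variables, and sum 0 otherwise. For a whole clause, (10) gives $\sum_\xi n_\xi=R$.

On each test bridge put one rigid follower. Its quotas are the edge counts given by these histograms, and its initial and final positions are the known initial and final heights. The quotas add up to the length of the word, so (7) holds.

### 6.4. Proof of Theorem 2

Take $\Delta=2L+W$, which satisfies (8) for every generation. The exchanger has polynomially many bodies. Its weights, initial vector $x$ and target $y$ are computable in polynomial time.

If $0^d$ is connected to $e$, a balanced sequence gives motions that meet all quotas. Lemma 7 gives $x\succ y$.

Conversely, suppose $x\succ y'$ with $\|y'-y\|_\infty\le\eta w_W$. Lemmas 1 and 3(b) give an admissible protocol. By Lemmas 5, 6 and 8, all groups have their prescribed histograms. Thus, in every long run, each copy agrees with its main follower and each clause has exactly one true variable.

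The main bits therefore define proper colourings. The memory rules and initial temperatures make them linked. The histogram of the variable $(u_0,0)$ on the central bridge shows that the colour of $u_0$ is not constant. Hence $0^d$ is connected to $e$.

Adding 1 to all temperatures and normalizing proves both hardness statements, with $\delta=2^{-O(n^3)}$.

For the upper bounds, guess a schedule with fewer than $n!$ crossings. Exact rational verification takes exponential time, which gives membership in NEXP.

For (b), guess the crossings one at a time. Store only a counter, the current arrangement and rounded partial heats. By (2), rounding errors at most add, so polynomially many bits keep the total error below $\delta/2$. Accept if the final arrangement sorts the target and the stored partial heats fall short by at most $\delta/2$.

Every comparable pair is accepted. By Remark 1, acceptance implies that some $Q'$ within $\delta$ of $Q$ is attainable. Savitch's theorem, NPSPACE = PSPACE [13], completes the proof. ∎

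**Corollary 1.** *Unless NP = PSPACE, the Markov order with the equilibrium as part of the input belongs to neither NP nor coNP. In particular, there is then no family $H_\alpha$ with both of these properties:*

1. *$P\succ_{P^*}Q$ if and only if $H_\alpha(P\|P^*)\ge H_\alpha(Q\|P^*)$ for all labels $\alpha$ of length at most a fixed polynomial in the input size.*
2. *Each of these inequalities can be checked in polynomial time.*

*Proof.* The first statement follows from Theorem 2 and the closure of PSPACE under complement. For the second, the label of a violated inequality would be a short certificate of unattainability. ∎

## 7. Earlier Work on Attainability

### 7.1. Uniform Equilibrium

With equal weights, the problem appears in Zylka's equalizing processes [6], in the income transfers of Thon and Wallace [14], and in the diffusive energy extraction of Hay, Schiff and Fisch [15,16]. There, $\binom n2$ equalizations suffice to reach the extreme points of the convex hull of the attainable set [14,16].

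The same bound holds for covering schedules. With equal weights, a crossing acts on the sorted temperatures independently of the names of the bodies. Deleting two crossings of the same pair therefore keeps the final arrangement and does not lower any partial heat. So the uniform Markov order belongs to NP, and unequal weights are essential to our constructions.

In [15], energy extraction is described as NP-hard on the grounds of the size of the search. Häggström and Hirscher [17] proved NP-hardness of a related optimization problem in which a graph restricts the permitted contacts (see also [18]). In the Markov order every contact is permitted, and all restrictions have to be enforced through the three distributions.

### 7.2. General Equilibrium

The closest work is [9], on which Lemma 1 rests. Theorem 1 shows that its factorial bound on the length of a sequence cannot be replaced by a subexponential one. Theorem 2 shows that no other test runs in polynomial time unless P = PSPACE.

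The saving obtained when hot and cold bodies move against each other is the familiar principle of counterflow heat exchange. Fritz and Rivera [19] study it for iterated averaging. Here we use it to force the timing of the motion.

## 8. Conclusion

The local Markov order is given by explicit polyhedral cones. The global order that these cones generate can require exponentially long chains and can encode any polynomial-space computation. This limits what a full description of the kind sought in [7] can achieve. Discrete time has no such obstruction, since a comparison of two Lorenz curves decides attainability.

Our examples use ratios of equilibrium probabilities up to $2^{O(n^3)}$, corresponding to energies up to $O(n^3)\,kT$. They also use exponentially small tolerances. We do not prove hardness for nearly uniform equilibria or for a fixed tolerance, and we do not decide whether the exact problem belongs to PSPACE.

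## Appendix

*Proof of Lemma 2.* We approximate each trajectory by a rational function of time. Write (1) as $\dot x=-Ax$, and use the inner product $\langle u,v\rangle=\sum_iw_iu_i\bar v_i$.

The fluxes $q_{ij}w_j$ form a circulation, which is a nonnegative sum of simple cycles [7,8]. A cycle of length $l$ contributes to $\langle Au,u\rangle$ a nonnegative multiple of $\sum_i(u_i-u_{i-1})\bar u_i$. By Fourier expansion, this is a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/l}$. Hence, for every $\tau\ge0$, the numerical range of $\tau A$ lies in the sector

$$\Sigma=\{z:|\arg z|\le\pi/2-\pi/n\}.$$

For eigenvalues, this is the classical sector of Dmitriev and Dynkin [20].

The boundary of $\Sigma-2$ is at distance $2\cos(\pi/n)\ge1$ from $\Sigma$. On it, $\|(z-\tau A)^{-1}\|\le1$. We use Cauchy's formula

$$e^{-\tau A}=\frac1{2\pi\mathrm i}\int_{\partial(\Sigma-2)}e^{-z}(z-\tau A)^{-1}\,dz.$$

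At distance $r$ from the vertex, $|e^{-z}|\le e^{2-2r/n}$. For an integer $k$, discard the part with $r>nk$ and cut the rest into $2nk$ unit segments. On a segment with midpoint $z_0$, keep the first $k$ terms of

$$(z-\tau A)^{-1}=\sum_{j\ge0}(z_0-z)^j(z_0-\tau A)^{-j-1}.$$

The total error in operator norm is $O(nk2^{-k})$, uniformly in $\tau\ge0$.

Taking real parts, we approximate the trajectory in the maximum norm with error

$$\zeta=O(n^3k2^{-k}w^{-1/2}).$$

The approximating coordinates are rational functions of $\tau$, with a common denominator and degree $O(n^2k^2)$. The difference of two coordinates either vanishes identically or has $O(n^2k^2)$ zeros.

Join the ends of each of the $S$ approximations to the true endpoints by straight segments. We obtain a continuous path $\tilde x$ from $x$ to $y$. It stays within $\zeta$ of the true path, which we hold fixed during the joining segments. It splits into $J=O(Sn^4k^2)$ pieces, each sorted by one arrangement.

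The Lorenz curve of the true path never rises. Changing temperatures by at most $\zeta$ changes that curve by at most $n\zeta$. Thus, over each piece, any partial heat of $\tilde x$ increases by at most $2n\zeta$.

Between pieces, change the arrangement by at most $n^2$ crossings of bodies that have equal temperatures in $\tilde x$. Apply this sequence of crossings to $x$. By (2), the final partial heats fall short of those of $y$ by at most $2n\zeta J$.

A choice $k=O(\log(nS/(\varepsilon w)))$ makes this at most $\varepsilon w$. The schedule has at most $n^2J$ crossings, and Remark 1 gives the required $y'$. ∎

## References

1. Csiszár, I. Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **1963**, *8*, 85–108.
2. Morimoto, T. Markov processes and the H-theorem. *J. Phys. Soc. Jpn.* **1963**, *18*, 328–331.
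3. Ruch, E.; Schranner, R.; Seligman, T.H. The mixing distance. *J. Chem. Phys.* **1978**, *69*, 386–392.
4. Horn, F. Attainable and non-attainable regions in chemical reaction technique. In *Proc. 3rd European Symposium on Chemical Reaction Engineering*; Pergamon, 1964.
5. Gorban, A.N. Invariant sets for kinetic equations. *React. Kinet. Catal. Lett.* **1979**, *10*, 187–190.
6. Zylka, C. A note on the attainability of states by equalizing processes. *Theor. Chim. Acta* **1985**, *68*, 363.
7. Gorban, A.N.; Gorban, P.A.; Judge, G. Entropy: The Markov ordering approach. *Entropy* **2010**, *12*, 1145–1193.
8. Gorban, A.N. Local equivalence of reversible and general Markov kinetics. arXiv:1205.2052.
9. Lostaglio, M.; Korzekwa, K. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. *Phys. Rev. A* **2022**, *106*, 012426.
10. Perry, C.; Ćwikliński, P.; Anders, J.; Horodecki, M.; Oppenheim, J. A sufficient set of experimentally implementable thermal operations. arXiv:1511.06553.
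11. Lewis, H.R.; Papadimitriou, C.H. Symmetric space-bounded computation. *Theor. Comput. Sci.* **1982**, *19*, 161–187.
12. Garey, M.R.; Johnson, D.S.; Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* **1976**, *1*, 237–267.
13. Savitch, W.J. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* **1970**, *4*, 177–192.
14. Thon, D.; Wallace, S.W. Dalton transfers, inequality and altruism. *Soc. Choice Welfare* **2004**, *22*, 447.
15. Hay, M.J.; Schiff, J.; Fisch, N.J. Maximal energy extraction under discrete diffusive exchange. *Phys. Plasmas* **2015**, *22*, 102108.
16. Hay, M.J.; Schiff, J.; Fisch, N.J. On extreme points of the diffusion polytope. arXiv:1604.08573.
17. Häggström, O.; Hirscher, T. Water transport on graphs. arXiv:1504.03978.
18. Vilkas, T. Water transport on finite graphs. arXiv:2501.16911.
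19. Fritz, T.; Rivera, N. Dynamics from iterated averaging. arXiv:2508.21416.
20. Dmitriev, N.; Dynkin, E. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* **1946**, *10*, 167–184.
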